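\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\asum}{\alpha_{\mathrm{sum}}}

\begin{document}
\title{Sequential multiple testing with prior information and unknown dependence among the streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ sequentially observed data streams, each with $M$ candidate hypotheses for its marginal distribution, under arbitrary prior information on the hypothesis configuration. The observation vectors are i.i.d.\ in time, but the dependence among their coordinates is unknown and unrestricted. Suppose that the hypotheses are uniformly separated and defined by a bounded number of bounded moment constraints. This covers finite alphabets with probabilities bounded below, and intervals for the mean of bounded data. For every $\eps\in(0,1]$ we construct a procedure with three properties.
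(i) It controls all types of familywise errors under every joint law.
(ii) At every joint law its expected sample size is at most $(1+\eps)N+O(\eps^{-5}\log K)$, where $N$ is a first-order lower bound, as the error levels vanish, for all procedures satisfying (i). Letting $\eps\to0$ slowly gives asymptotic optimality, uniformly in the prior information and the dependence, whenever $\log K$ is negligible relative to the logarithms of the error levels.
(iii) Each step takes $K^{O(\eps^{-2})}$ operations and feasibility queries to the prior information.
Conversely, if those queries cannot be answered in randomized polynomial time, then no fixed approximation factor is attainable in polynomial time for all such hypotheses. For simple hypotheses with arbitrary densities and positive, finite Kullback--Leibler divergences, we obtain optimality at every joint law for fixed $K$, and a closed form for the least favorable dependence.
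\end{abstract}

\section{Introduction}
Consider several data streams that are observed in parallel, with a hypothesis to be selected for the marginal distribution of each. The selection should be wrong only with small probability and should be made as early as possible. In the usual applications the streams are endpoints measured on the same patient, or sensors exposed to the same environment. They are therefore dependent, and a model for the dependence is seldom available.

The optimality theory for this problem has been built mostly for independent streams \cite{SF17,HB21,LS26}. Xing \cite{Xing26} recently extended it to multiple hypotheses per stream and arbitrary prior information on the configuration. That procedure adds log-likelihood ratios across streams, and it saves computation by examining only minimal alternative configurations. Both steps use independence, and \cite{Xing26} asks how one can exploit and adapt to dependence. Procedures that remain valid under arbitrary dependence are known \cite{DB12,BS14,HL25}, but they use the streams through marginal statistics and do not learn the dependence. Optimality results for dependent streams are given in \cite{CF24} under a specified model for the joint law.

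The first contribution of this work answers that question for i.i.d.\ vectors with no model for the dependence. Under a bounded-moment condition on the hypotheses (Condition (C) below), one procedure is reliable under every joint law and nearly optimal at every joint law. The competitor may be designed with knowledge of the true law, as long as it is also reliable under all laws. The loss is a factor $1+\eps$ and an additive term of order $\log K$, although the number of alternatives and the number of parameters of the joint law can both be exponential in $K$. The term $\log K$ cannot be removed from our bound.

This result can also be viewed from the general theory of sequential tests of composite hypotheses. There the first-order constant is a Kullback--Leibler projection \cite{AR25,DS26}, whose dual is a log-optimal e-variable \cite{LRR25}. It is also known that, when only marginals are specified, the relevant e-variables are sums of single-stream terms \cite{VWW22}. We do not claim the form of the constant as new. What is new is the uniformity in $K$, in the prior information and in the dependence. The standard way to learn the best e-variable, the universal portfolio \cite{Cover91}, has a regret bound that is linear in $K$.

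The second contribution is computational. Under dependence, minimal alternatives no longer suffice. We show that the alternatives that remain plausible at any time form a union of polynomially many \emph{boxes}, that is, products of lists of hypotheses. The procedure only has to ask whether a box contains an alternative allowed by the prior information. This takes polynomial time for all four kinds of prior information in \cite{Xing26}. We also prove a converse: a polynomial-time procedure with any fixed approximation factor, valid for all hypotheses satisfying (C), answers the same question in randomized polynomial time. Both contributions rest on one lemma, which gives a near-optimal e-variable, together with a certificate of its near-optimality, that involves a bounded number of streams. Sparse approximations of this kind go back to \cite{LB99,Clarkson10}, and enumerating them is an idea used for games in \cite{LMM03}.

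A small example shows what dependence changes. Take two Bernoulli streams, each with mean $1/2$ or $1/2+\delta$, and let both true means be $1/2$. If the streams are independent, evidence against the closest alternative grows at a rate of about $2\delta^2$. If they always disagree, then every alternative makes them agree with probability at least $\delta$, and the rate is at least $\delta$. If they always agree, changing one stream is refuted at rate at least $\delta$, while changing both is refuted only at a rate of about $2\delta^2$. So dependence can shorten the test by an arbitrarily large factor, and the hardest alternative need not be a minimal one.

Section \ref{sec:form} formulates the problem and Section \ref{sec:lb} gives the lower bound. Section \ref{sec:method} presents the procedure and its analysis. Section \ref{sec:ex} treats examples, including the least favorable dependence. Section \ref{sec:dens} covers general densities, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

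\section{Problem formulation}\label{sec:form}
Let $X(n)=(X^1(n),\ldots,X^K(n))$, $n\ge1$, be i.i.d.\ vectors with law $P$ on a product of $K\ge2$ Polish spaces. We also write $P$ for the law of the whole sequence. For each stream $k\in[K]$ we are given $M\ge2$ disjoint sets of laws $\cF^k_1,\ldots,\cF^k_M$, the hypotheses. A \emph{configuration} is a vector $A\in[M]^K$, and $A_i:=\{k:A^k=i\}$. Let
\[
\Pi(A):=\{Q:\ \text{the $k$th marginal of $Q$ belongs to $\cF^k_{A^k}$ for every $k$}\}.
\]
The prior information is a set $\cA\subseteq[M]^K$ with at least two elements. All we know about $P$ is that $P\in\Pi(H)$ for some $H\in\cA$.

A procedure $(T,D)$ consists of a stopping time $T$ and a configuration $D$ determined by the data up to time $T$. Given levels $\alpha=(\alpha_{i,j})_{i\ne j}$ in $(0,1)$, we call it \emph{reliable} if
\[
P(T<\infty)=1\quad\text{and}\quad P(H_i\cap D_j\ne\emptyset)\le\alpha_{i,j}
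\]
for all $H\in\cA$, $P\in\Pi(H)$ and $i\ne j$. These are the error constraints of \cite{Xing26}, imposed under every joint law. Let $\amax$ and $\asum$ be the largest level and the sum of the levels. The benchmark at $P$ is
\[
\cL_P:=\inf\{\E_P[T]:(T,D)\text{ is reliable}\}.
\]

In Section \ref{sec:method} we use the following condition, with an integer $B\ge2$ and a number $\gamma\in(0,1]$.

\medskip\noindent\textbf{Condition (C).} For all $k$ and $i$ there is a set $\cU^k_i$ of at most $B$ measurable functions with values in $[0,B]$, including the constant $1$, such that:
\begin{itemize}
\item[(C1)] a finite measure $\mu$ satisfies $\mu\le F$ for some $F\in\cF^k_i$ if and only if $\int u\,d\mu\le1$ for all $u\in\cU^k_i$;
\item[(C2)] if $F\in\cF^k_i$ and $j\ne i$, then $\int u\,dF\ge1+\gamma$ for some $u\in\cU^k_j$.
\end{itemize}
The condition concerns only the marginals. There are two main cases.
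\begin{itemize}
\item[(I)] \emph{Finite alphabets.} Each hypothesis is a single mass function with $f^k_i(x)\ge1/(B-1)$ for all $x$, and $\max_x f^k_i(x)/f^k_j(x)\ge1+\gamma$ for $i\ne j$. Take the constant $1$ and the functions $1\{\cdot=x\}/f^k_i(x)$.
\item[(II)] \emph{Intervals for a mean.} The data lie in $[0,1]$, and each hypothesis consists of all laws with mean in an interval $[l,h]\subseteq[0,1]$, where $h\ge1/B$, $1-l\ge1/B$ and $B\ge3$. The intervals of a stream are at least $\gamma$ apart. Take the functions $1$, $x/h$ and $(1-x)/(1-l)$. To check (C1), complete $\mu$ to a probability measure by adding an atom. As the atom moves from $0$ to $1$, the mean moves continuously from a value at most $h$ to a value at least $l$.
\end{itemize}
Throughout, $C$ denotes a constant that depends only on $M$, $B$ and $\gamma$.

\section{Universal lower bound}\label{sec:lb}
For any law $P$ and configuration $A$, define
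\[
\rho(P,A):=\inf_{Q\in\Pi(A)}\KL(P\|Q).
\]
Following \cite{Xing26}, let $\Alt_{i,j}(H):=\{A\in\cA:H_i\cap A_j\ne\emptyset\}$. If such an $A$ is true, then deciding $H$ is an error of type $(j,i)$. For $H\in\cA$ and $P\in\Pi(H)$, put
\[
N_P:=\max_{i\ne j}\ \max_{A\in\Alt_{i,j}(H)}\frac{|\log\alpha_{j,i}|}{\rho(P,A)},
\]
where empty sets of alternatives are ignored.

\begin{theorem}\label{thm:lb}
For all $H\in\cA$ and $P\in\Pi(H)$,
\[
\cL_P\ge\Big(1-\asum-\frac1{|\log\amax|}\Big)N_P .
\]
\end{theorem}

This is the usual change-of-measure bound, except that the alternative may choose its own dependence. In particular, streams on which $A$ and $H$ agree can contribute to $\rho(P,A)$.

The next result shows that $N_P$ cannot in general be attained at all laws unless $\log K=o(|\log\amax|)$.

\begin{proposition}\label{prop:logK}
Let $\cA=[M]^K$, let all levels equal $\alpha$, and let all streams have the same simple hypotheses, with positive and finite Kullback--Leibler divergences. For every reliable procedure there is a product law $P$ with
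\[
\E_P[T]\ge\Big(1-\asum-\frac1{|\log\alpha|}\Big)\Big(1+\frac{\log K}{|\log\alpha|}\Big)N_P .
\]
\end{proposition}
Both results are proved in Appendix \ref{app:A}.

\section{Methodology}\label{sec:method}
Condition (C) is assumed in this section. We first describe a procedure that inspects every alternative, and then one that does not.

Regard the members of $\cU^k_i$ as functions of the whole vector, through coordinate $k$. Let $\cU(A):=\bigcup_k\cU^k_{A^k}$ and $\cU:=\bigcup_{k,i}\cU^k_i$, so that $|\cU|\le d:=KMB$. Fix $\eps\in(0,1]$ and set
\[
r:=\Big\lceil\frac{7B^2}{\gamma^2\eps}\Big\rceil,\qquad m:=r^2B,\qquad \theta:=(1+1/r)^3 .
\]
A \emph{bet} is a function
\begin{equation}\label{eq:bet}
e=\frac{rB+u_1+\cdots+u_m}{rB+m},\qquad u_1,\ldots,u_m\in\cU .
\end{equation}
Let $\cE$ be the set of all bets, and let $\cE(A)$ be the set of those with $u_1,\ldots,u_m\in\cU(A)$. Then $|\cE|\le d^m$, and every bet takes values in $[1/(r+1),B]$. A bet in $\cE(A)$ is a convex combination of members of $\cU(A)$, so $\E_Q[e]\le1$ for all $Q\in\Pi(A)$. The \emph{score} of a bet is
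\[
S_n(e):=\sum_{t=1}^n\log e(X(t)).
\]

\subsection{A na\"ive procedure}
A bet involves at most $m$ streams, and $m$ does not depend on $K$. The following lemma says that little is lost by this restriction.

\begin{lemma}\label{lem:sparse}
Let $P$ be any law and $A$ any configuration, and let $e$ maximize $\E_P[\log e]$ over $\cE(A)$. Then
\begin{equation}\label{eq:cert}
\E_P[u/e]\le\theta\quad\text{for all }u\in\cU(A),
\end{equation}
and
\begin{equation}\label{eq:approx}
\rho(P,A)-3/r\le\E_P[\log e]\le\rho(P,A).
\end{equation}
\end{lemma}
\begin{proof}
Let $s=rB+u_1+\cdots+u_m$ be the numerator of $e$. Fix $u\in\cU(A)$ and $l\in[m]$. Replacing $u_l$ by $u$ gives another member of $\cE(A)$, so
\[
0\ge\E_P\log\frac{s-u_l+u}{s}
=\E_P\log\Big(1+\frac u{s-u_l}\Big)-\E_P\log\Big(1+\frac{u_l}{s-u_l}\Big).
\]
Since $s\ge s-u_l\ge rB$ and $u,u_l\le B$, we have
\[
\log\Big(1+\frac u{s-u_l}\Big)\ge\log\Big(1+\frac us\Big)\ge\frac{u/s}{1+1/r},
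\qquad
\log\Big(1+\frac{u_l}{s-u_l}\Big)\le\frac{u_l}{s-u_l}\le\Big(1+\frac1r\Big)\frac{u_l}s .
\]
Hence $\E_P[u/s]\le(1+1/r)^2\,\E_P[u_l/s]$. Average over $l$ and use $\sum_lu_l\le s$ to get $\E_P[u/s]\le(1+1/r)^2/m$. As $rB+m=m(1+1/r)$, this is \eqref{eq:cert}.

By \eqref{eq:cert} and (C1), the $k$th marginal of the measure $(\theta e)^{-1}P$ is dominated by a member of $\cF^k_{A^k}$, for every $k$. Lemma \ref{lem:rho}(b) gives $\rho(P,A)\le\E_P[\log e]+\log\theta$, and $\log\theta\le3/r$. The upper bound in \eqref{eq:approx} is Lemma \ref{lem:rho}(a).
\end{proof}

Estimate the configuration one stream at a time by
\[
\hat H^k(n):=\arg\min_{i\in[M]}\ \max_{u\in\cU^k_i}\ \frac1n\sum_{t=1}^nu(X(t)),
\]
with ties broken by the smallest index. Define the thresholds
\[
a_{i,j}:=|\log\alpha_{i,j}|+m\log d .
\]
Lemma \ref{lem:sparse} suggests stopping once $\hat H(n)\in\cA$ and
\[
\max_{e\in\cE(A)}S_n(e)\ge a_{j,i}\quad\text{for all }i\ne j\text{ and }A\in\Alt_{i,j}(\hat H(n)).
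\]
This rule inspects up to $M^K-1$ alternatives. By the example in the introduction, it is not enough to inspect the minimal ones.

\subsection{The proposed procedure}
The constraints in \eqref{eq:cert} separate over the streams once $e$ is fixed. We therefore enumerate bets instead of alternatives. For $e\in\cE$, define the lists and the box
\[
\Lambda^k_n(e):=\Big\{j\in[M]:\ \frac1n\sum_{t=1}^n\frac{u(X(t))}{e(X(t))}\le\theta\ \text{ for all }u\in\cU^k_j\Big\},
\qquad
\cB_n(e):=\prod_{k=1}^K\Lambda^k_n(e).
\]
Let $G_n(A):=\min\{S_n(e):e\in\cE,\ A\in\cB_n(e)\}$. This minimum is close to the maximum used by the na\"ive rule.

\begin{proposition}\label{prop:sand}
For every $n$, every configuration $A$ and every realization of the data,
\[
\max_{e\in\cE(A)}S_n(e)-\frac{3n}r\le G_n(A)\le\max_{e\in\cE(A)}S_n(e).
\]
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:sparse} to the empirical law of $X(1),\ldots,X(n)$. A maximizer $e$ of $S_n$ over $\cE(A)$ then satisfies $A\in\cB_n(e)$, which gives the upper bound.

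Now let $e\in\cE$ satisfy $A\in\cB_n(e)$, and let $e'\in\cE(A)$. Since $e'$ is a convex combination of members of $\cU(A)$, the empirical mean of $e'/e$ is at most $\theta$. Jensen's inequality gives $S_n(e')-S_n(e)\le n\log\theta\le3n/r$.
\end{proof}

The proposed procedure is
\begin{equation}\label{eq:proc}
\begin{aligned}
\hat T:=\inf\big\{n\ge1:\ &\hat H(n)\in\cA,\ \text{and }\ \cB_n(e)\cap\Alt_{i,j}(\hat H(n))=\emptyset\\
&\text{for all }i\ne j\text{ and all }e\in\cE\text{ with }S_n(e)<a_{j,i}\big\},
\end{aligned}
\end{equation}
with $\hat D:=\hat H(\hat T)$. Equivalently, it stops when $\hat H(n)\in\cA$ and $G_n(A)\ge a_{j,i}$ for all $i\ne j$ and $A\in\Alt_{i,j}(\hat H(n))$.

\subsection{Error control}
\begin{theorem}\label{thm:err}
Under Condition (C), the procedure \eqref{eq:proc} is reliable for all $K$, $\cA$, $\alpha$ and $\eps\in(0,1]$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:A}.
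\end{proof}

\subsection{Asymptotic optimality}
\begin{theorem}\label{thm:ub}
Under Condition (C), for all $K$, $\cA$, $\alpha$, $\eps\in(0,1]$, $H\in\cA$ and $P\in\Pi(H)$,
\[
\E_P[\hat T]\le(1+\eps)N_P+C\eps^{-5}\log K .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

\begin{corollary}\label{cor:ao}
Fix $M$, $B$ and $\gamma$. Let $\log K/|\log\amax|\to0$, and take $\eps=(\log K/|\log\amax|)^{1/6}$. Then
\[
\E_P[\hat T]\sim N_P\sim\cL_P,
\]
uniformly over all hypotheses satisfying (C), all $\cA$, all $H\in\cA$ and all $P\in\Pi(H)$.
\end{corollary}
\begin{proof}
Lemma \ref{lem:rho}(c) gives $N_P\ge|\log\amax|/\log B$. Thus $\eps^{-5}\log K=\eps|\log\amax|\le\eps N_P\log B$. Since $K\ge2$, we also have $\amax\to0$. Now apply Theorems \ref{thm:lb}, \ref{thm:err} and \ref{thm:ub}.
\end{proof}
The levels may tend to zero at arbitrary relative rates.

\subsection{Computational complexity}
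Fix $M$. Let $\mathfrak A$ be a class of prior informations. Each $\cA\in\mathfrak A$ is given by a description of some length $\ell\ge K$, from which membership in $\cA$ can be decided in polynomial time. Consider the following decision problem.

\medskip\noindent\textsc{Box}$(\mathfrak A)$: given $\cA\in\mathfrak A$, a member $H\in\cA$ and lists $\Lambda^1,\ldots,\Lambda^K\subseteq[M]$, decide whether $\prod_k\Lambda^k$ contains a member of $\cA$ other than $H$.

\medskip\noindent We call a procedure \emph{efficient} if its work at time $n$ is polynomial in the total length of the description of $\cA$, the hypotheses, the levels and the first $n$ observations. All numerical inputs are taken to be rational.

\begin{theorem}\label{thm:comp}
(i) For fixed $M$, $B$ and $\gamma$, one step of \eqref{eq:proc} uses $K^{O(\eps^{-2})}$ arithmetic operations and calls to \textsc{Box}, and one membership test. If \textsc{Box}$(\mathfrak A)$ is in $\mathsf P$, then in cases (I) and (II) the procedure is efficient for every fixed $\eps$.

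(ii) Suppose that \textsc{Box}$(\mathfrak A)$ is not in $\mathsf{BPP}$. Then for every integer $c\ge1$ there is $\gamma>0$ with the following property. For case (II) with constants $(5,\gamma)$ and priors in $\mathfrak A$, there is no efficient reliable procedure and no polynomial $q$ such that $\E_P[T]\le c\,\cL_P+q(\ell)$ on all instances.
\end{theorem}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

Up to the difference between $\mathsf P$ and $\mathsf{BPP}$, every class of priors thus falls into one of two extremes. Either every factor $1+\eps$ is attainable efficiently, or no constant factor is attainable for all $\gamma$.

\section{Examples}\label{sec:ex}
\subsection{Counts, exclusions and hierarchies}
To solve \textsc{Box} it suffices to decide whether a box meets $\cA$, since one can fix each stream in turn to each value in its list other than $H^k$. Assume that all lists are nonempty.
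\begin{itemize}
\item With no prior information, every such box meets $\cA$.
\item Suppose that $|A_i|\ge L_i$ is known for all $i$, which includes known numbers. Make $L_i$ copies of hypothesis $i$ and join each to the streams whose lists contain $i$. The box meets $\cA$ if and only if some matching covers all the copies.
\item Suppose that hypotheses $i$ and $j$ exclude each other. The box meets $\cA$ if and only if no list equals $\{i\}$ or no list equals $\{j\}$.
\item Suppose that the streams are the vertices of a tree and that $\cA$ restricts the pair of hypotheses on each edge. Dynamic programming over the tree decides the question.
\end{itemize}
The first three items contain the four examples of \cite{Xing26}. In all these cases Theorem \ref{thm:comp}(i) applies. On the other hand, \textsc{Box} is $\mathsf{NP}$-hard for priors given by Boolean formulas. Add a new variable to every clause of a formula, and set its list to ``false''.

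\subsection{The least favorable dependence}
In this subsection the hypotheses are simple, with densities $f^k_i$ relative to a $\sigma$-finite measure $\nu^k$. In place of (C) we assume only, as in \cite{Xing26}, that
\begin{equation}\label{eq:kl}
0<I^k_{i,j}:=\KL(f^k_i\|f^k_j)<\infty\quad\text{for all }k\text{ and }i\ne j.
\end{equation}
For $t>0$, put
\[
w^k_{i,j}(t):=\frac1t\Big(\int(f^k_i-tf^k_j)_+\,d\nu^k-(1-t)_+\Big)\ge0 .
\]
Then $I^k_{i,j}=\int_0^\infty w^k_{i,j}(t)\,dt$; see \eqref{eq:call} below.

\begin{theorem}\label{thm:J}
Under \eqref{eq:kl}, for all $H\ne A$,
\[
\min_{P\in\Pi(H)}\rho(P,A)=J(H,A):=\int_0^\infty\max_{k:H^k\ne A^k}w^k_{H^k,A^k}(t)\,dt .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

The proof uses the known fact that two-state experiments have least upper bounds in Blackwell's order \cite{BR14}. The same fact underlies the robust aggregation of signals in \cite{OIL21}.

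When independence is assumed, the rate in \cite{Xing26} is $\int\sum_kw^k$. The rate guaranteed under unknown dependence is $\int\max_kw^k$. It exceeds the best single-stream rate unless one of the curves $w^k$ lies above all the others.

For Gaussian streams with unit variance, $w^k_{i,j}(t)$ increases with the distance between the two means, so $J(H,A)=\max_kI^k_{H^k,A^k}$. With known numbers, the rate attached to a cycle of errors is then its largest term instead of its sum. For two hypotheses and identical Gaussian streams, knowing the numbers therefore gives no first-order gain in the worst case, for fixed $K$ and equal levels.

\section{Extension to general densities}\label{sec:dens}
Quantizing the streams removes the need for (C) when the hypotheses are simple. Write
\[
N^*_H:=\max_{i\ne j}\ \max_{A\in\Alt_{i,j}(H)}\frac{|\log\alpha_{j,i}|}{J(H,A)} .
\]
By Theorem \ref{thm:J}, $N^*_H=\max_{P\in\Pi(H)}N_P$.

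\begin{theorem}\label{thm:dens}
Assume \eqref{eq:kl}.

(i) Fix $K$ and $\cA$. There is a family of reliable procedures, indexed by $\alpha$, such that $\E_P[T]\sim N_P\sim\cL_P$ as $\amax\to0$, for every $H\in\cA$ and every $P\in\Pi(H)$.

(ii) Suppose that all streams have the same densities $f_1,\ldots,f_M$. For every $\eps\in(0,1]$ there is a constant $C_\eps$, depending only on $\eps$ and these densities, with the following property. For all $K$, $\cA$ and $\alpha$, some reliable procedure satisfies
\[
\sup_{P\in\Pi(H)}\E_P[T]\le(1+\eps)N^*_H+C_\eps\log K\qquad\text{for all }H\in\cA .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

Both parts use \eqref{eq:proc} on quantized data. By Theorem \ref{thm:lb}, the leading term in (ii) cannot be improved as $\amax\to0$.

\section{Conclusion and discussions}\label{sec:concl}
Under Condition (C), the dependence among the streams can be exploited without being modeled. The price is a factor $1+\eps$ and an additive $O(\log K)$. Whether this can be done in polynomial time is decided by a feasibility problem for the prior information.

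There are three limitations. The exponent in the running time is large, so Theorem \ref{thm:comp}(i) is a statement about complexity rather than a practical algorithm, and we do not know whether the exponent must grow as $\eps\to0$. For general densities, optimality at every joint law is proved only for fixed $K$. Finally, the results give no sharp constant when $\log K$ is comparable to or larger than $|\log\amax|$.

\appendices
\section{Proofs for Sections \ref{sec:lb} and \ref{sec:method}}\label{app:A}
\begin{proof}[Proof of Theorem \ref{thm:lb}]
Take a reliable procedure with $\E_P[T]<\infty$. Let $A\in\Alt_{i,j}(H)$, and let $Q\in\Pi(A)$ have $\KL(P\|Q)<\infty$. Reliability gives $P(D=H)\ge1-\asum$ and $Q(D=H)\le\alpha_{j,i}$. By Lemma \ref{lem:info},
\[
\E_P[T]\,\KL(P\|Q)\ge(1-\asum)|\log\alpha_{j,i}|-\log2\ge\Big(1-\asum-\frac1{|\log\amax|}\Big)|\log\alpha_{j,i}| .
\]
Optimize over $Q$, $A$ and $(i,j)$.
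\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:logK}]
Let $(i,j)$ minimize the divergence $I_{i,j}$ between two hypotheses. Let $A=(j,\ldots,j)$, with product law $Q$. Let $H_{(k)}$ be obtained from $A$ by setting stream $k$ to $i$.

The $K$ events $\{D=H_{(k)}\}$ are disjoint, and under $Q$ each is an error of type $(j,i)$. So one of them has $Q$-probability at most $\alpha/K$. Let $P$ be the product law for that $H_{(k)}$. Lemma \ref{lem:info} gives
\[
\E_P[T]\,I_{i,j}\ge(1-\asum)(|\log\alpha|+\log K)-\log2 .
\]
By data processing, $\rho(P,A')\ge I_{i,j}$ for every $A'\ne H_{(k)}$, and equality holds for $A'=A$. Hence $N_P=|\log\alpha|/I_{i,j}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:err}]
Almost sure termination follows from Theorem \ref{thm:ub}, whose proof does not use the present theorem. Let $A\in\cA$ be true and let $Q\in\Pi(A)$. If $A_j\cap\hat D_i\ne\emptyset$, then $A\in\Alt_{i,j}(\hat D)$, and so $G_{\hat T}(A)\ge a_{j,i}$. By Proposition \ref{prop:sand}, $S_n(e)\ge a_{j,i}$ for some $n$ and some $e\in\cE(A)$.

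For each $e\in\cE(A)$, the process $\exp S_n(e)$ is a nonnegative $Q$-supermartingale starting at one. Ville's inequality and a union bound show that the error has probability at most $d^m\exp(-a_{j,i})=\alpha_{j,i}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
Put $\rho_0=2\gamma^2/B^2$, $R=\log(B(r+1))$ and $\lambda=2/(r^2R^2)$. Let $\Omega_n$ be the event that
\begin{itemize}
\item[(a)] $S_n(e)\ge n(\E_P[\log e]-1/r)$ for all $e\in\cE$, and
\item[(b)] $|n^{-1}\sum_{t\le n}u(X(t))-\E_P[u]|<\gamma/2$ for all $u\in\cU$.
\end{itemize}
Each $\log e$ takes values in an interval of length $R$. Also $\lambda\le\gamma^2/(2B^2)$, by the choice of $r$. Hoeffding's inequality therefore gives
\begin{equation}\label{eq:tail}
P(\Omega_n^c)\le d^m\exp(-\lambda n)+2d\exp\Big(-\frac{n\gamma^2}{2B^2}\Big)\le3d^m\exp(-\lambda n).
\end{equation}

Work on $\Omega_n$. By (b) and (C1), the maximum in the definition of $\hat H^k(n)$ is below $1+\gamma/2$ for $i=H^k$. By (b) and (C2), it is above $1+\gamma/2$ for every other $i$. Thus $\hat H(n)=H$.

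For $A\ne H$, let $e_A$ maximize $\E_P[\log e]$ over $\cE(A)$. Proposition \ref{prop:sand}, property (a) and \eqref{eq:approx} give
\[
G_n(A)\ge S_n(e_A)-\frac{3n}r\ge n\Big(\rho(P,A)-\frac7r\Big)\ge\frac{n\,\rho(P,A)}{1+\eps}.
\]
The last step uses $7/r\le\eps\rho_0/2$ and $\rho(P,A)\ge\rho_0$, from Lemma \ref{lem:rho}(c). This bound holds for all alternatives at once, because all the $e_A$ lie in the single set $\cE$.

It follows that $\hat T\le n$ on $\Omega_n$ whenever
\[
n\ge n_1:=(1+\eps)\big(N_P+m\rho_0^{-1}\log d\big).
\]
Let $n_2=\lceil n_1+\lambda^{-1}\log(3d^m)\rceil$. By \eqref{eq:tail},
\[
\E_P[\hat T]\le n_2+\sum_{n\ge n_2}\exp(-\lambda(n-n_2))\le n_2+1+\frac1\lambda .
\]
Since $m=r^2B$ and $r\le C/\eps$, the right side is at most
\[
(1+\eps)N_P+Cr^4(\log r)^2\log K\le(1+\eps)N_P+C\eps^{-5}\log K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
(i) There are at most $d^m=K^{O(\eps^{-2})}$ bets. For each we update $\exp S_n(e)$ and at most $d$ sums, and we compute the lists.

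To check the stopping rule, consider each bet $e$, each stream $k$, and each $j\in\Lambda^k_n(e)$ different from $i=\hat H^k(n)$. If $S_n(e)<a_{j,i}$, call \textsc{Box} with the member $\hat H(n)$ and with the $k$th list replaced by $\{j\}$. The procedure stops if and only if $\hat H(n)\in\cA$ and all these calls return ``no''. In cases (I) and (II), every comparison is between rational numbers of polynomial length.

(ii) Put $c'=2c$, $\delta=1/(500c')$ and $\gamma=\delta^2/M$. Suppose that the procedure in question exists. By Theorems \ref{thm:err} and \ref{thm:ub} with $\eps=1$, it satisfies $\E_P[T]\le c'N_P+q'(\ell)$ for some polynomial $q'$.

Given an instance $(\cA,H,\Lambda^1,\ldots,\Lambda^K)$ of \textsc{Box}, let hypothesis $j$ of stream $k$ state that the mean lies in
\[
\begin{cases}
[1/2,\,1/2+\delta], & j=H^k,\ j\in\Lambda^k,\\
\{1/2\}, & j=H^k,\ j\notin\Lambda^k,\\
\{1/2+\delta+j\gamma\}, & j\ne H^k,\ j\in\Lambda^k,\\
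\{1/4-j\gamma\}, & j\ne H^k,\ j\notin\Lambda^k.
\end{cases}
\]
This is case (II) with constants $(5,\gamma)$. Let $P$ be the law under which all streams equal the same fair coin. Then $P\in\Pi(H)$.

Let all levels equal a power of $1/2$, chosen so that $a=|\log\alpha|$ is polynomial in $\ell$ and at least $\max\{q'(\ell),10+2\log M\}$. Choose an integer $n\in[6c'a/\delta,\,7c'a/\delta]$. Simulate the procedure under $P$ for $n$ steps, and answer ``no'' if it has stopped. This takes polynomial time.

\emph{Suppose that the correct answer is ``no''.} Let $A\in\cA\setminus\{H\}$ and $Q\in\Pi(A)$. If $A$ uses the fourth line in some stream, then Pinsker's inequality gives $\KL(P\|Q)\ge1/8\ge\delta$. Otherwise $A$ uses the second line in some stream $k$, because it is not in the box. It also uses the third line in some stream $k'$, because $A\ne H$. Then $Q(X^k\ne X^{k'})\ge\delta$, while $P(X^k\ne X^{k'})=0$. So $\KL(P\|Q)\ge-\log(1-\delta)\ge\delta$.

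Hence $N_P\le a/\delta$ and $\E_P[T]\le2c'a/\delta$. Markov's inequality gives $P(T\le n)\ge2/3$.

\emph{Suppose that the correct answer is ``yes''.} Let $A\in\cA\setminus\{H\}$ lie in the box. For each $k$, hypothesis $A^k$ allows a mean $\mu_k\in[1/2+\delta,\,1/2+\delta+\delta^2]$. Define $Q$ as follows. With probability $1-4\delta^2$, all streams equal one coin of mean $1/2+\delta$. With probability $4\delta^2$, stream $k$ takes the value
\[
\frac12+\delta+\frac{\mu_k-1/2-\delta}{4\delta^2}\in[0,1].
\]
Then $Q\in\Pi(A)$ and $\KL(P\|Q)\le-\tfrac32\log(1-4\delta^2)\le7\delta^2$.

The event $\Gamma=\{T\le n,\ D=H\}$ has $Q(\Gamma)\le\alpha$. Lemma \ref{lem:info} at the deterministic time $n$ gives
\[
P(\Gamma)\le\frac{7n\delta^2+\log2}a\le49c'\delta+0.07<0.17 .
\]
Therefore $P(T\le n)\le0.17+\asum<1/3$.

So \textsc{Box}$(\mathfrak A)$ is in $\mathsf{BPP}$, a contradiction.
\end{proof}

\section{Proofs for Sections \ref{sec:ex} and \ref{sec:dens}}\label{app:B}
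Under \eqref{eq:kl}, the hypotheses of a stream are mutually absolutely continuous. For given $H$ and $A$, write $L_k=(f^k_{H^k}/f^k_{A^k})(X^k)$.

\begin{proof}[Proof of Theorem \ref{thm:J}]
For a nonnegative random variable $L$ with mean one,
\begin{equation}\label{eq:call}
\E[L\log L]=\int_0^\infty\big(\E(L-t)_+-(1-t)_+\big)\frac{dt}t .
\end{equation}
Indeed, for $t<1$ the expression in parentheses equals $\E(t-L)_+$. Now apply Tonelli's theorem to the identity
\[
\int_0^1(t-x)_+\frac{dt}t+\int_1^\infty(x-t)_+\frac{dt}t=x\log x-x+1 .
\]
Let $h_k(t)=\E(L_k-t)_+$, computed under $f^k_{A^k}$, and let $h=\max_kh_k$. A stream with $H^k=A^k$ has $h_k(t)=(1-t)_+$ and does not affect the maximum.

For the lower bound, let $P\in\Pi(H)$ and $Q\in\Pi(A)$ have finite divergence, and put $L=dP/dQ$. Then $\E_Q[L\mid X^k]=L_k$. Jensen's inequality gives $\E_Q(L-t)_+\ge h(t)$, and \eqref{eq:call} gives $\KL(P\|Q)\ge J(H,A)$.

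For the upper bound, note that $h$ is convex on $\mathbb R$, equals $1-t$ for $t\le0$, and tends to zero at infinity. So $h(t)=\E(L-t)_+$ for some nonnegative $L$ with mean one, whose law is the second derivative of $h$.

Strassen's theorem \cite{Strassen65} states the following: if integrable $Y$ and $L$ have equal means and $\E(Y-t)_+\le\E(L-t)_+$ for all $t$, then they can be coupled so that $\E[L\mid Y]=Y$. Apply it to each $L_k$. Then draw $X^k$ from its conditional law given $L_k$ under $f^k_{A^k}$, independently of $L$ given $L_k$. Join these $K$ couplings by making them conditionally independent given $L$.

This yields a law $\tilde Q$ of $(L,X)$ under which $X^k$ has density $f^k_{A^k}$ and $\E[L\mid X^k]=L_k$. Under $\tilde P=L\tilde Q$, the variable $X^k$ has density $f^k_{H^k}$. The laws $P$ and $Q$ of $X$ under $\tilde P$ and $\tilde Q$ thus belong to $\Pi(H)$ and $\Pi(A)$. By data processing and \eqref{eq:call},
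\[
\KL(P\|Q)\le\E_{\tilde Q}[L\log L]=J(H,A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dens}]
For each stream choose finite partitions, indexed by $s$, that become finer and generate the Borel $\sigma$-field. Cells of probability zero are never observed and can be ignored. For all large $s$ the quantized hypotheses are distinct, so they fall under case (I) with some constants $B_s$ and $\gamma_s$. The procedure \eqref{eq:proc}, applied to the quantized data, is reliable for the original problem. We use a subscript $s$ for quantized objects.

(i) Fix $P\in\Pi(H)$ and $A\ne H$. Data processing gives $\rho(P,A)>0$. Lemma \ref{lem:rho}(b) with $g=1/\max\{1,L_1,\ldots,L_K\}$ gives
\[
\rho(P,A)\le\E_P\big[\max_k(\log L_k)_+\big]<\infty .
\]

We claim that $\rho_s(P,A)\uparrow\rho(P,A)$. Any coupling of the quantized marginals lifts to a member of $\Pi(A)$, by sampling each coordinate within its cell. Hence
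\[
\rho_s(P,A)=\inf_{Q\in\Pi(A)}\KL(P_s\|Q_s).
\]
This increases to a limit $\rho_\infty\le\rho(P,A)$. Choose $Q^{(s)}\in\Pi(A)$ within $1/s$ of the infimum. The marginals are fixed, so a subsequence converges weakly to some $Q\in\Pi(A)$.

Along this subsequence, the probability of every product of cells converges to its $Q$-probability. To see this, approximate the indicator of each cell in $L^1(f^k_{A^k}d\nu^k)$ by a continuous function with values in $[0,1]$. The resulting error is uniform over $\Pi(A)$.

Data processing and lower semicontinuity of the divergence on a finite set now give $\KL(P_s\|Q_s)\le\rho_\infty$ for every $s$. The divergence is the limit of its restrictions to a generating sequence of partitions \cite{Gray11}. So $\KL(P\|Q)\le\rho_\infty$, which proves the claim.

Theorem \ref{thm:ub} with $\eps=1/s$ gives $\E_P[T]\le(1+1/s)N_{P,s}+c_s$, where $c_s$ does not depend on $P$ or $\alpha$. Let $s=s(\alpha)\to\infty$ so slowly that $c_s=o(|\log\amax|)$. There are finitely many alternatives, so the claim gives $N_{P,s}/N_P\to1$. Also $c_s=o(N_P)$, because each $\rho(P,A)$ is finite. Theorem \ref{thm:lb} completes the proof.

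(ii) Use the same partitions in all streams, so that $B_s$ and $\gamma_s$ do not depend on $K$. The quantized likelihood ratios form a martingale in $s$ that converges in $L^1$. Hence $w_{i,j,s}(t)\uparrow w_{i,j}(t)$, and $J_s(H,A)\uparrow J(H,A)$ by monotone convergence.

These quantities depend on $(H,A)$ only through the set of pairs $(H^k,A^k)$ that occur, and there are at most $2^{M^2}$ such sets. So one $s$, independent of $K$, gives $J\le(1+\eps/3)J_s$ for all $H\ne A$. Theorem \ref{thm:J}, applied to the quantized problem, yields $N_{P,s}\le(1+\eps/3)N^*_H$ for every $P\in\Pi(H)$. Apply Theorem \ref{thm:ub} with $\eps/3$, and note that $(1+\eps/3)^2\le1+\eps$.
\end{proof}

\section{Supporting lemmas}
\begin{lemma}\label{lem:rho}
Let $P$ be any law and $A$ any configuration.

(a) If $e$ is bounded, bounded away from zero, and satisfies $\E_Q[e]\le1$ for all $Q\in\Pi(A)$, then $\E_P[\log e]\le\rho(P,A)$.

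(b) Let $g$ be positive and bounded. If, for every $k$, the $k$th marginal of the measure $gP$ is dominated by some $F^k\in\cF^k_{A^k}$, then $\rho(P,A)\le-\E_P[\log g]$.

(c) Under (C), if $P\in\Pi(H)$ and $A\ne H$, then $2\gamma^2/B^2\le\rho(P,A)\le\log B$.
\end{lemma}
\begin{proof}
(a) For $Q\in\Pi(A)$, the Donsker--Varadhan inequality gives $\E_P[\log e]\le\KL(P\|Q)+\log\E_Q[e]\le\KL(P\|Q)$.

(b) Let $\mu=gP$ have total mass $z\le1$ and marginals $\mu^k$. Each measure $F^k-\mu^k$ has mass $1-z$. Put
\[
Q=\mu+(1-z)^{1-K}\bigotimes_{k=1}^K(F^k-\mu^k),
\]
or $Q=\mu$ if $z=1$. The marginals of $Q$ are the $F^k$, so $Q\in\Pi(A)$. Since $Q\ge gP$, we have $dP/dQ\le1/g$, and so $\KL(P\|Q)\le-\E_P[\log g]$.

(c) By (C2), some $u\in\cU(A)$ has $\E_P[u]\ge1+\gamma$, while $\E_Q[u]\le1$ for all $Q\in\Pi(A)$. The total variation distance between $P$ and any such $Q$ is therefore at least $\gamma/B$. Pinsker's inequality gives the lower bound. For the upper bound, use (C1) and part (b) with $g=1/B$.
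\end{proof}

\begin{lemma}\label{lem:info}
Let $T$ be a stopping time that is finite almost surely under the i.i.d.\ laws $P$ and $Q$. Suppose that $\E_P[T]$ and $\KL(P\|Q)$ are finite. If the event $\Gamma$ is determined by the data up to time $T$ and $Q(\Gamma)\le\beta<1$, then
\[
\E_P[T]\,\KL(P\|Q)\ge P(\Gamma)\,|\log\beta|-\log2 .
\]
\end{lemma}
\begin{proof}
By Wald's identity and data processing (see \cite[Lemma 3.2.1]{TNB14}), the left side is at least the divergence between Bernoulli laws with parameters $P(\Gamma)$ and $Q(\Gamma)$. That divergence is at least the right side, since a binary entropy is at most $\log2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AR25} S. Agrawal and A. Ramdas, ``On stopping times of power-one sequential tests: Tight lower and upper bounds,'' arXiv:2504.19952, 2025.
\bibitem{BS14} J. Bartroff and J. Song, ``Sequential tests of multiple hypotheses controlling type I and II familywise error rates,'' \emph{J. Statist. Plann. Inference}, vol. 153, 2014.
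\bibitem{BR14} N. Bertschinger and J. Rauh, ``The Blackwell relation defines no lattice,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014.
\bibitem{CF24} A. Chaudhuri and G. Fellouris, ``Joint sequential detection and isolation for dependent data streams,'' arXiv:2207.00120.
\bibitem{Clarkson10} K. L. Clarkson, ``Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm,'' \emph{ACM Trans. Algorithms}, vol. 6, 2010.
\bibitem{Cover91} T. M. Cover, ``Universal portfolios,'' \emph{Math. Finance}, vol. 1, 1991.
\bibitem{DB12} S. K. De and M. Baron, ``Sequential Bonferroni methods for multiple hypothesis testing with strong control of family-wise error rates I and II,'' \emph{Sequential Anal.}, vol. 31, 2012.
\bibitem{DS26} R. Degenne and G. Serr\'e, ``The optimal rates of sequential testing and bandit identification,'' arXiv:2612.05673, 2026.
\bibitem{OIL21} H. de Oliveira, Y. Ishii, and X. Lin, ``Robust merging of information,'' in \emph{Proc. ACM Conf. Economics and Computation}, 2021.
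\bibitem{Gray11} R. M. Gray, \emph{Entropy and Information Theory}, 2nd ed. Springer, 2011.
\bibitem{HL25} W. Hartog and L. Lei, ``Family-wise error rate control with e-values,'' arXiv:2501.09015, 2025.
\bibitem{HB21} X. He and J. Bartroff, ``Asymptotically optimal sequential FDR and pFDR control with (or without) prior information on the number of signals,'' \emph{J. Statist. Plann. Inference}, vol. 210, 2021.
\bibitem{LRR25} M. Larsson, A. Ramdas, and J. Ruf, ``The numeraire e-variable and reverse information projection,'' \emph{Ann. Statist.}, vol. 53, 2025.
\bibitem{LB99} J. Q. Li and A. R. Barron, ``Mixture density estimation,'' in \emph{Adv. Neural Inf. Process. Syst.}, 1999.
\bibitem{LMM03} R. J. Lipton, E. Markakis, and A. Mehta, ``Playing large games using simple strategies,'' in \emph{Proc. ACM Conf. Electronic Commerce}, 2003.
\bibitem{LS26} J. Liu and Y. Song, ``Sequential multiple testing: A second-order asymptotic analysis,'' arXiv:2603.04685, 2026.
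\bibitem{SF17} Y. Song and G. Fellouris, ``Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals,'' \emph{Electron. J. Stat.}, vol. 11, 2017.
\bibitem{Strassen65} V. Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\bibitem{TNB14} A. Tartakovsky, I. Nikiforov, and M. Basseville, \emph{Sequential Analysis: Hypothesis Testing and Changepoint Detection}. CRC Press, 2014.
\bibitem{VWW22} V. Vovk, B. Wang, and R. Wang, ``Admissible ways of merging p-values under arbitrary dependence,'' \emph{Ann. Statist.}, vol. 50, 2022.
\bibitem{Xing26} Y. Xing, ``Sequential multiple testing with multiple hypotheses and prior information on the hypothesis configuration,'' arXiv:2606.00839, 2026.
\end{thebibliography}
\end{document}
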